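\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{What the Slide Statistics Determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ralph's slide numbers $\rho_1,\rho_2,\dots$ are computed from the distribution of the nearest neighbour distances of a point process. We ask whether the whole sequence determines that distribution up to scale. For finite samples it does, but in general it does not. We construct a continuous family of distinct corner densities with the same slide function, and from it a family of point processes on the line that no slide number can tell apart. In the other direction, we prove a rigidity theorem for the sequences that define the slide dimension. Under mild moment conditions, a random vector $X$ in $\R^m$ with density $p$ is tangible with slide dimension $d$ if and only if $0<d\le m$ and $p(X)$ has a one-sided stable law of index $d/m$. Thus every number in $(0,m]$ is the slide dimension of a smooth density on the open unit cube, while the only square integrable tangible densities in this class are the uniform ones.
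\end{abstract}

\maketitle

\section{Introduction}

We study how much of a point process can be recovered from its \textit{slide numbers} $\rho_1,\rho_2,\dots$. These statistics are due to Ralph \cite{R1,R2}, who uses them to test models of financial returns and to assign a dimension to certain processes that he calls tangible. As an example of what we find, let $Z$ be standard normal and let $F_3$ be the chi-squared distribution function with three degrees of freedom. The variable $F_3(Z^2)$ has a smooth positive density on $(0,1)$, yet it is tangible with slide dimension $1/2$. Under mild moment conditions, every density on the line with this property is a rescaled rearrangement of this one.

The slide numbers depend only on the distribution of the nearest neighbour distances, and they are unchanged when the distances are rescaled. Our question is whether anything else is lost: \textit{do the slide numbers determine the distribution of the distances up to scale?} This is the moment problem for the slide statistics, and its answer limits what any test built from them can detect. As far as we know it has not been raised before. Unlike the classical moment problem it is nonlinear, and we will see that uniqueness fails even when the slide series converges. In fact a distribution can be deformed continuously while its entire slide function stays fixed.

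It follows that one cannot take for granted that tangibility says anything definite about a process. The definition asks for the slide numbers of a Weibull law, and other laws might share them. Our second main result is that this does not happen for independent samples from a density. As a consequence we can list the tangible densities, which settles for such samples the problem of recognizing tangible processes posed at the end of \cite{R2}.

Several ingredients are known. The limit law of nearest neighbour distances is classical (see \cite{PY} and its references), and so is the fact that a stable mixture of Weibull laws is Weibull \cite{F,H}. The integral $N(t)$ used below reduces at $t=0$ to the cumulative residual entropy of \cite{RCVW}. Other links between entropies of distances and dimension appear in \cite{BHM}, but they do not concern the inverse problem.

In Section~\ref{S:entropy}, we express the slide function through Laplace transforms and settle the case of finite samples. In Section~\ref{S:family}, we construct the deformations by showing that near a suitable law with four atoms, the passage to the slide function is a Fredholm map of index one. Section~\ref{S:rigid} proves the rigidity of the Weibull law and can be read independently of Section~\ref{S:family}. The tangible random variables are classified in Section~\ref{S:tangible}.

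\section{The Slide Function as an Entropy}\label{S:entropy}

We begin with the definitions we need from \cite{R2}. Decreasing functions need not be strictly decreasing, and we identify functions that agree almost everywhere.

\begin{definition}
Let $f:(0,1)\to(0,\infty)$ be decreasing, put $A(t)=\int_0^1f^t\,dx$, and assume that $s=\sup\{t:A(t)<\infty\}$ is positive. The slide function of $f$ is
\[
\sigma_f(t)=-1-\int_0^1\frac{f^t}{A(t)}\ln\Big(\frac{xf^t}{A(t)}\Big)dx,
\]
and $\psi_n(f)$ is its $n$th right derivative at $0$. If $A(1)=1$, then $f$ is a corner density.
\end{definition}

For $\beta,r>0$ we have $\sigma_{\beta f^r}(t)=\sigma_f(rt)$, so $\psi_n(\beta f^r)=r^n\psi_n(f)$.

\begin{definition}
For a set $U$ of $k$ points in a metric space, $\rho_n(U)=\psi_n(f)$, where $f$ takes the $k$ nearest neighbour distances as its values, in decreasing order, on intervals of length $1/k$. If $U_k$ consists of the first $k$ points of a process $P$, then $\rho_n(P)$ is the limit in probability of $\rho_n(U_k)$. For independent copies of $X$ it is written $\rho_n(X)$. The process is tangible with slide dimension $d$ if $\rho_1(P)=1/d$ and $\rho_n(P)=(-1)^{n+1}(n-1)!(n-1)\zeta(n)/d^n$ for $n>1$.
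\end{definition}

By \cite[Theorem 5 and Corollary 1]{R2}, such a $d$ is positive and these values are the numbers $\psi_n((-\ln x)^{1/d})$.

We regard $Y=\ln f$ as a random variable on $(0,1)$. Its law determines $f$, and every law on $\R$ arises from a decreasing function in this way. Write $S(y)=\Pr(Y>y)$ and $\Phi(x)=-x\ln x$. The transform of a function or measure $g$ on $\R$ is $\hat g(t)=\int e^{ty}g$, and we put
\[
L(t)=\hat S(t)=\frac{A(t)}{t},\qquad N(t)=\int e^{ty}\Phi(S(y))\,dy,\qquad q_t(y)=\frac{e^{ty}S(y)}{L(t)}.
\]
Both $L$ and $N$ are holomorphic for $0<\Re t<s$. For real $t$ in this range $q_t$ is a probability density, and we denote its differential entropy by $h(t)$.

\begin{lemma}\label{L:formula}
For $0<t<s$,
\[
\sigma_f=\ln A-\frac{tA'}{A}+\frac{tN}{A}=h-1+\ln t,
\qquad h=\ln L-\frac{tL'}{L}+\frac NL .
\]
\end{lemma}
\begin{proof}
Since $\Phi'(x)=-1-\ln x$, the definition gives
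\begin{equation}\label{E:sigma}
\sigma_f=\ln A-\frac{tA'}{A}+\frac1A\int_0^1f^t\Phi'(x)\,dx.
\end{equation}
Substituting $f^t=t\int_{-\infty}^{\ln f}e^{ty}dy$ and applying Fubini's theorem turns the last integral into $tN$. The formula for $h$ follows from $-\ln q_t=\ln L-ty-\ln S$, and $A=tL$ gives the rest.
\end{proof}

Call $f$ \textit{moderate} if $A$ is finite on a two-sided neighbourhood of $0$. In that case \eqref{E:sigma} shows that $\sigma_f$ is analytic at $0$, so the numbers $\psi_n(f)$ determine $\sigma_f$ on $[0,s)$. The next proposition applies in particular to any two finite samples.

\begin{proposition}\label{P:finite}
If $\ln f$ and $\ln g$ are bounded and $\psi_n(f)=\psi_n(g)$ for all $n$, then $f$ is a constant multiple of $g$.
\end{proposition}
\begin{proof}
For both functions, $A$ and $N$ are entire of exponential type. By Lemma~\ref{L:formula}, $A_f/A_g=e^R$ with $R$ meromorphic in the plane. A pole of $R$ would be an essential singularity of $A_f/A_g$, so there are none, and $A_f$ and $A_g$ have the same zeros. Hadamard's factorization theorem gives $A_f(t)=e^{ct}A_g(t)$, and so $f=e^cg$.
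\end{proof}

We will pass from samples to their limits as follows.

\begin{lemma}\label{L:limit}
Let $f$ be moderate. Suppose that after a translation depending on $k$, the empirical law of the logarithms of the nearest neighbour distances in $U_k$ converges weakly in probability to the law of $\ln f$, and that each of its absolute moments is bounded in probability. Then $\rho_n(P)=\psi_n(f)$ for all $n$.
\end{lemma}
\begin{proof}
The decreasing quantile functions converge in measure and are bounded in every $L^p$, $p<\infty$. Hence they converge to $\ln f$ in each of these spaces, all in probability. By \eqref{E:sigma}, $\psi_n(f)$ is a fixed polynomial in the integrals $\int(\ln f)^jdx$ and $\int(\ln f)^j\ln x\,dx$ for $j\le n$, and these are continuous under such convergence.
\end{proof}

\section{Corner Densities with the Same Slide Function}\label{S:family}

In this section we show that Proposition~\ref{P:finite} fails for moderate functions. When the law of $Y$ has atoms, the linearized problem has a singular point near which it behaves like the equation $yu'+\kappa u=0$, with one value of $\kappa$ on each side. We will arrange for both values to be less than $-1$. The solutions $|y|^{-\kappa}$ are then Lipschitz at the singular point, and this leaves room for a deformation.

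Consider the polynomial
\[
\Pi(z)=(z+0.9)^2(z+1.1)=0.891+2.79z+2.9z^2+z^3=\sum_{j=0}^3p_jz^j,
\]
and let $\sum\beta_nz^n$ be the Laurent series of $1/\Pi$ on the unit circle. The function $1/\Pi-25/(z+1.1)$ is holomorphic for $|z|>0.9$ and vanishes at infinity. Expanding it there gives $\beta_0=25/1.1$, $\beta_{-1}=-25$, $\beta_{-2}=27.5$ and $\beta_{-3}=-29.25$. The weights $w_j=p_j\beta_{-j}$ are therefore
\[
(w_0,w_1,w_2,w_3)=(20.25,\,-69.75,\,79.75,\,-29.25),\qquad \textstyle\sum w_j=1.
\]
Let $\chi$ be the symmetric triangular density on $[1,2]$. For $b,s,\eta>0$, give $Y$ the law $\nu$ proportional to
\[
\sum_{j=0}^3p_j\delta_j+\Big(b\chi(y)+\frac{\eta s}{2}e^{-s|y|}\Big)dy .
\]
Then $A(t)$ is proportional to $\Pi(e^t)+b\hat\chi(t)+\eta/(1-t^2/s^2)$, which we regard as a meromorphic function. Define
\[
\Delta_j=\ln\frac{S(j-)}{S(j+)},\qquad
\kappa_-=\sum_{j=0}^3\frac{w_j\Delta_j}{e^{\Delta_j}-1},\qquad
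\kappa_+=\kappa_-+\sum_{j=0}^3w_j\Delta_j .
\]

\begin{lemma}\label{L:base}
We can choose $b,s,\eta$ and $\theta'\in(s,2s)$ so that the following hold.
\begin{enumerate}
\item $\kappa_-<-1$ and $\kappa_+<-1$.
\item $1/A$ is the transform of a signed measure $\nu^{-1}$ made up of atoms at the integers and a density, both $O(e^{-\theta'|y|})$. Moreover $\nu(\{j\})\nu^{-1}(\{-j\})=w_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Delta_0,\Delta_1\le3/b$. As $\eta\to0$, we have $\Delta_2\to\ln3.9$ and $\Delta_3\to\infty$. So for large $b$ and small $\eta$, the number $\kappa_-$ is close to $-49.5+27.5\ln3.9<-12$. Since $w_3<0$, also $\kappa_+\to-\infty$ as $\eta\to0$. Thus (1) holds for all large $b$ and small $\eta$.

Put $A_*(t)=\Pi(e^t)+b\hat\chi(t)$. The real analytic function $\Im\big(\Pi(e^{i\xi})\hat\chi(-i\xi)\big)$ has a nonzero derivative at $0$, because $\Pi'(1)/\Pi(1)\ne3/2$. It therefore has countably many real zeros. Only these can be zeros of $A_*(i\xi)$, each for at most one $b$. Fix a large $b$ for which $A_*$ has no imaginary zeros. On vertical strips, $\hat\chi(t)=O(|t|^{-2})$ and $A_*'$ is bounded. So we can fix $s$ such that $|A_*(t)|$ and $|\Pi(e^t)|$ are bounded away from $0$ for $|\Re t|\le2s$.

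For small $\eta$, Rouch\'e's theorem shows that $(1-t^2/s^2)A_*+\eta$ has exactly two zeros in this strip, one near $s$ and one near $-s$. They are real by symmetry, and they lie outside $[-s,s]$ because $A_*>0$ on $\R$. Hence $1/A$ is holomorphic for $|\Re t|\le\theta'$ with some $\theta'\in(s,2s)$. There it differs by $O(|t|^{-2})$ from the reciprocal of the transform of the atomic part of $\nu$. That reciprocal supplies the atoms in (2), and Fourier inversion of the difference on the lines $\Re t=\pm\theta'$ supplies the density.
\end{proof}

Fix these parameters and some $\theta\in(s,\theta')$. We write $\partial$ for the distributional derivative, a prime for the pointwise derivative, and $y_+=\max(y,0)$. The sign in $\kappa_\pm$ is always that of $y$.

\begin{definition}
For $j\ge2$ let $\omega_j(y)=e^{-\theta|y|}(1+|y|)^{-j}$. We use the following Banach spaces, with their natural weighted supremum norms.
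\begin{enumerate}
\item $\cM_j$ consists of the signed measures made up of atoms at the integers and a density, both $O(\omega_j)$.
\item $\cV_j$ consists of the functions $g=O(\omega_j)$ with $\partial g\in\cM_j$.
\item $\cW_j$ is the direct sum of $\cV_j$ and the span of $e_-=e^{sy}1_{y<0}$, $e_+=e^{-sy}1_{y>0}$ and $ye_+$.
\item $\cX$ consists of the functions $u\in\cV_3$ with $\partial(yu)\in\cV_2$.
\end{enumerate}
\end{definition}

Since $\omega_j*\omega_j\le C\omega_j$, and likewise for sums over the integers, $\cM_j$ is a convolution algebra that acts boundedly on $\cV_j$. It also acts boundedly on $\cW_j$. For instance, $(\mu*e_+)(y)=e^{-sy}\int_{z<y}e^{sz}d\mu(z)$ differs from $\hat\mu(s)e_+$ by an element of $\cV_j$, and the other two generators are treated in the same way. Note that $\nu^{-1}\in\cM_j$ for every $j$. The transform of $g\in\cW_j$ is meromorphic for $|\Re t|<\theta$, with at most a simple pole at $-s$ and a double pole at $s$, and $g\in\cV_j$ exactly when there are no poles.

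A function $u\in\cX$ can jump only at $0$. Let $\mu_u\in\cM_3$ be the convolution exponential of $-\partial u$. Its only atom is at $0$ and its transform is $e^{t\hat u(t)}$. Put $\nu_u=\nu*\mu_u$ and $S_u=S*\mu_u$. The densities of $\nu_u$ and $\nu$ differ by $O(\|u\|)e^{-s|y|}$ for small $u$. So $\nu_u$ is then a probability measure, with atoms exactly at $0,1,2,3$. Denote the corresponding slide function by $\sigma_u$, and define
\[
B(u)=\nu^{-1}*\mu_{-u}*\Phi(S_u),\qquad F(u)=\partial(yu)+B(u)-B(0).
\]

\begin{lemma}\label{L:map}
The map $F$ is analytic from a neighbourhood of $0$ in $\cX$ into the hyperplane $\mathcal H=\{g\in\cV_2:\hat g(s)=0\}$, and
\begin{equation}\label{E:difference}
\sigma_u(t)-\sigma_0(t)=t\,\widehat{F(u)}(t)\qquad(0<t<s).
\end{equation}
\end{lemma}
\begin{proof}
Passing from $\nu$ to $\nu_u$ adds $t\hat u$ to $\ln A$, and hence adds $-t^2\hat u'$ to $\ln A-tA'/A$. The transform of $\partial(yu)$ is $-t\hat u'$, and the transform of $B(u)$ is the quotient $N/A$ for $\nu_u$. So Lemma~\ref{L:formula} gives \eqref{E:difference}.

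We can write $S_u=1_{y<0}+c_-e_-+c_+e_++v$, where $c_-$, $c_+>0$ and $v\in\cV_3$ depend analytically on $u$. For $y<0$ we have $\Phi(S_u)=1-S_u+O(e^{-2s|y|})$, and $2s>\theta$. For $y>0$,
\[
\Phi(S_u)=syS_u+e^{-sy}\Phi(c_++e^{sy}v)=sc_+ye_++\Phi(c_+)e_++syv+O(\omega_3),
\]
because $e^{sy}S_u$ is bounded above and away from $0$. The derivatives of the error terms satisfy the same bounds, so $\Phi(S_u)\in\cW_2$. These bounds are uniform for small complex $u$, and the value at each $y$ is holomorphic in $u$. Thus $\Phi(S_u)$ and $F(u)$ are analytic functions of $u$ with values in $\cW_2$.

The transform of $F(u)$ has no pole at $-s$, since $1/A$ vanishes there. As $t\uparrow s$, the quantities belonging to $\nu_u$ satisfy $L(t)\sim c_+/(s-t)$ and
\[
h(t)=\ln L+(s-t)\int yq_t-\int q_t\ln(e^{sy}S_u)=1-\ln(s-t)+o(1).
\]
The main term does not depend on $u$. By \eqref{E:difference}, the transform of $F(u)$ tends to $0$ at $s$. It is therefore regular and zero there, so $F(u)\in\mathcal H$.
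\end{proof}

Differentiating at $u=0$ gives $F'(0)=Q+K$, where
\begin{align}
Qu&=yu'+(sy_++\kappa_\pm)u,\notag\\
Ku&=\nu^{-1}*\big[\Phi'(S)(\nu*u)+\partial(\Phi(S))*u\big]+(1-sy_+-\kappa_\pm)u.\label{E:K}
\end{align}
We first invert $Q$. Put $\tilde g=e^{sy_+}g$ and
\[
[g]=\sup|\tilde g|+\sup_{y\ne0}\frac{|\tilde g(y)-\tilde g(0\pm)|}{|y|},
\]
so that $[g]\le C\|g\|_{\cV_2}$.

\begin{lemma}\label{L:model}
The operator $Q:\cX\to\cV_2$ is an isomorphism, and $\sup|u|+\sup|u'|\le C[Qu]$.
\end{lemma}
\begin{proof}
Clearly $Q$ is bounded. The equation $Qu=g$ reads $y\tilde u'+\kappa_\pm\tilde u=\tilde g$. Its homogeneous solutions $\tilde u=|y|^{-\kappa_\pm}$ are too large at infinity, so $Q$ is injective. A solution is
\[
\tilde u(y)=-\int_1^\infty\lambda^{\kappa_\pm-1}\tilde g(\lambda y)\,d\lambda .
\]
Since $\kappa_\pm<-1$, we get $|\tilde u|\le C[g]$ and $|\kappa_\pm\tilde u(y)-\tilde g(0\pm)|\le C[g]|y|$. The equation then gives $|\tilde u'|\le C[g]$. For $|y|\ge1$, the exponential decay of $\tilde g$ makes the integral gain a factor $1/|y|$, so $u=O(\omega_3)$. The equation now shows that $u'=O(\omega_3)$ and $\partial(yu)\in\cV_2$.
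\end{proof}

\begin{lemma}\label{L:index}
The operator $F'(0):\cX\to\cV_2$ is Fredholm of index $0$.
\end{lemma}
\begin{proof}
We first show that $K$ is bounded from $\cX$ to $\cV_3$. The function $\Phi'(S)-sy_+$ is constant for $y>3$ and equals $-1-\ln(1+c_-e^{sy})$ for $y<0$, so multiplication by it preserves $\cW_3$. Both $\nu*u$ and $\partial(\Phi(S))*u=\Phi(S)*\partial u$ lie in $\cW_3$. The only part of \eqref{E:K} not yet accounted for is $s$ times
\[
\nu^{-1}*(y_+v)-y_+(\nu^{-1}*v)=\int\big((y-z)_+-y_+\big)v(y-z)\,d\nu^{-1}(z),\qquad v=\nu*u.
\]
Here $v$ is a combination of $e_-$, $e_+$ and an element of $\cV_3$. The commutator is bounded on $\cV_3$, because the factor in parentheses is at most $|z|$ in size, its $y$-derivative is at most $1$, and $\nu^{-1}\in\cM_4$. It sends $e_\pm$ into $\cW_3$, because $\nu^{-1}*e_\pm\in\cV_4$. So $K$ is bounded into $\cW_3$. By Lemma~\ref{L:map} its values lie in $\cV_2$, and hence in $\cV_3$.

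Call a sequence $u_n$ \textit{null} if it is bounded in $\cX$ and tends to $0$ uniformly. Then $Ku_n\to0$ uniformly as well. The functions $yu_n'$ are uniformly Lipschitz between consecutive integers, so $u_n'\to0$ uniformly outside each neighbourhood of $0$, and also in $L^1$ with any polynomial weight.

Now differentiate \eqref{E:K}, splitting $\nu^{-1}$, $\nu$ and $\partial(\Phi(S))$ into atoms and bounded densities. A term tends to $0$ locally uniformly if it does not involve $u_n'$, or if it integrates $u_n'$ against one of the densities. This leaves
\begin{equation}\label{E:shifts}
(Ku_n)'(y)=\sum_{i\in\mathbb Z}\lambda_i(y)u_n'(y-i)+o(1)
\end{equation}
locally uniformly, where $\sum|\lambda_i|$ is locally bounded and
\[
\lambda_0(y)=1-sy_+-\kappa_\pm+\sum_{j=0}^3w_j\Big(\Phi'(S(y+j))-\frac{\Phi(S(j-))-\Phi(S(j+))}{S(j-)-S(j+)}\Big).
\]
The expression in large parentheses tends to $-1+\Delta_j/(e^{\Delta_j}-1)$ as $y\uparrow0$, and to this value plus $\Delta_j$ as $y\downarrow0$. By the definition of $\kappa_\pm$, it follows that $\lambda_0(y)\to0$ as $y\to0$. So \eqref{E:shifts} tends to $0$ uniformly for $|y|\le1/2$, and therefore $[Ku_n]\to0$.

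By Lemma~\ref{L:model}, $v_n=Q^{-1}Ku_n$ is null and $v_n'\to0$ uniformly on all of $\R$. Applying \eqref{E:shifts} to $v_n$, we see that $Kv_n$ and $(Kv_n)'$ tend to $0$ locally uniformly. Since $Kv_n$ is bounded in $\cV_3$, it tends to $0$ in $\cV_2$.

Every bounded sequence in $\cX$ has a uniformly Cauchy subsequence. Applying the above to differences of its terms shows that $KQ^{-1}K$ is compact. Thus $T=KQ^{-1}$ has a compact square. The identity $(1+\tau T)(1-\tau T)=1-\tau^2T^2$ shows that $1+\tau T$ is Fredholm for $0\le\tau\le1$, so its index is $0$. Finally $F'(0)=(1+T)Q$.
\end{proof}

\begin{theorem}\label{T:family}
For every $t_*>1$ there is a family $(f_a)_{0\le a\le1}$ of pairwise distinct corner densities on $(0,1)$, continuous in $L^1$, with the following properties. The integral $\int_0^1f_a^t\,dx$ is finite exactly when $|t|<t_*$, and all the $f_a$ have the same slide function on $[0,t_*)$.
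\end{theorem}
\begin{proof}
By Lemmas~\ref{L:map} and~\ref{L:index}, $F'(u):\cX\to\mathcal H$ is Fredholm of index $1$ for $u$ in an open ball about $0$. Choose a point of the ball where the dimension of the kernel is least. This dimension is at least $1$, and it is constant nearby by upper semicontinuity. By the constant rank theorem, the level set of $F$ through this point is locally a manifold of that dimension, so it contains an arc $u_a$. By \eqref{E:difference}, the laws $\nu_{u_a}$ all have the same slide function. They are distinct, and since they all have their atoms at $0,1,2,3$, none is a translate of another. Raise the corresponding decreasing functions to the power $s/t_*$ and normalize them to have integral $1$. Continuity in $L^1$ follows from the weak continuity of $\nu_{u_a}$ and the uniform bound $S_{u_a}\le Ce^{-sy}$.
\end{proof}

No two of these densities are related by a change of scale, so the converse of \cite[Theorem 4]{R2} is false. They can also be realized by point processes.

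\begin{corollary}
There is a continuum of point processes on $\R$ that have the same slide numbers, with a slide series of positive radius of convergence, and whose limiting laws of nearest neighbour distances are pairwise different even after rescaling.
\end{corollary}
\begin{proof}
Let $R_1,R_2,\dots$ be independent with the law of $f_a$. Place points from left to right with gaps $R_1,\ R_1+R_2,\ R_2,\ R_2+R_3,\ R_3,\dots$. The nearest neighbour distances in $U_k$ are $R_1,R_1,R_2,R_2,\dots$, except that the last one is a sum of two consecutive $R_i$ when $k$ is odd. Now use the law of large numbers and Lemma~\ref{L:limit}.
\end{proof}

\section{The Rigidity of the Weibull Law}\label{S:rigid}

Samples from a density lead to mixtures of Weibull laws, and we now show that among these the slide function of $-\ln x$ has only the obvious sources. Throughout this section we assume that
\begin{equation}\label{E:mixture}
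S(y)=E\exp(-We^{y/\alpha})
\end{equation}
for some positive random variable $W$ and some $\alpha>0$, that $s>0$, and that $\sigma_f=\sigma_{-\ln}$ on an interval to the right of $0$. For $-\ln x$ we have $L=\Gamma(t)$ and $N=\Gamma(t+1)$. So with $\Psi=\Gamma'/\Gamma$, Lemma~\ref{L:formula} and analytic continuation give
\begin{equation}\label{E:entropy}
h(t)=h_0(t):=\ln\Gamma(t)-t\Psi(t)+t\qquad(0<t<s).
\end{equation}
The plan is to show that $s=\infty$, that $q_t$ is nearly normal for large $t$, and that the error in approximating $L$ by $\Gamma$ improves itself until it must vanish.

By Lemma~\ref{L:formula}, $L=\exp(h_0+tL'/L-N/L)$ for $0<\Re t<s$. As in Proposition~\ref{P:finite}, the exponent has no poles. So $L$ has no zeros in this strip, and $\ell=\ln L$ is holomorphic there.

Put $t_0=\min(1,s/2)$. In what follows $t_0\le t<s$, and $c,C$ denote positive constants that do not depend on $t$. By \eqref{E:mixture}, $L(t)=\alpha\Gamma(\alpha t)EW^{-\alpha t}$. Keeping the factors with $n\le x+8$ in the product
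\begin{equation}\label{E:product}
\frac{|\Gamma(x+i\xi)|}{\Gamma(x)}=\prod_{n\ge0}\Big(1+\frac{\xi^2}{(x+n)^2}\Big)^{-1/2}
\end{equation}
shows that
\begin{equation}\label{E:decay}
\max\Big(\frac{|L(t+i\xi)|}{L(t)},\frac{|\Gamma(t+i\xi)|}{\Gamma(t)}\Big)\le\Omega(t,\xi):=\Big(1+\frac{c\xi^2}{t^2}\Big)^{-ct-4}.
\end{equation}
We have $\int|\xi|^j\Omega\,d\xi\le Ct^{(j+1)/2}$ for $0\le j\le4$, and $\int_{|\xi|>\delta t}\Omega\,d\xi$ is exponentially small in $t$ for each fixed $\delta>0$.

Let $Z_t$ be $\sqrt t$ times the centred version of a variable with density $q_t$. Write $g=g_t$ for its density, $M(\tau)=Ee^{\tau Z_t}$ for its transform and $v_t^2=t\ell''(t)$ for its variance. Then
\begin{equation}\label{E:local}
g(z)\le C\int_{z-1}^{z+1}g .
\end{equation}
Indeed, $q_t$ is a mixture of translates of the density proportional to $\exp(ty-e^{y/\alpha})$, which is unimodal and is comparable to its maximum within $1/\sqrt t$ of its mode. In particular $g\le C$, and so $v_t\ge c$.

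By \eqref{E:entropy}, the density $e^{\tau z}g/M(\tau)$ has entropy $H(\tau)=h_0(t+\tau\sqrt t)+\frac12\ln t$. Written out, this says
\begin{equation}\label{E:tilt}
\int e^{\tau z}\Phi(g)\,dz-\tau M'(\tau)=M(\tau)\big(H(\tau)-\ln M(\tau)\big),
\end{equation}
and the identity extends to a strip about the imaginary axis. Stirling's formula gives $h_0(z)=\frac12\ln(2\pi e/z)+O(1/|z|)$ for $\Re z\ge t_0/2$. Hence $|H(\tau)|\le C$ for all complex $\tau$ with $|\tau|\le\sqrt{t_0}/2$.

Our first lemma applies the classical method of majorants to \eqref{E:tilt}.

\begin{lemma}\label{L:moments}
$E\exp(c|Z_t|/v_t)\le C$.
\end{lemma}
\begin{proof}
Let $m_n=E|Z_t|^n$. For even $n\ge2$, define $r_n$ by $m_n/n!=\varepsilon r_n^n/n^2$, where the constant $\varepsilon>0$ is chosen below. Thus $r_2=v_t\sqrt{2/\varepsilon}$. Suppose that $n\ge4$ is even and that $r=r_n$ is at least as large as $r_2,r_4,\dots,r_{n-2}$. Using $m_j^2\le m_{j-1}m_{j+1}$ for odd $j$, we get $m_j/j!\le2\varepsilon r^j/j^2$ for $2\le j\le n$.

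For power series taken modulo $\tau^{n+1}$, put
\[
\Big\|\sum a_j\tau^j\Big\|=\max_{j\le n}\,(1+j)^2r^{-j}|a_j|.
\]
The norm of a product is at most an absolute constant $C_0$ times the product of the norms. Since $EZ_t=0$, we have $\|M-1\|\le5\varepsilon$. Choose $\varepsilon$ so that $5C_0\varepsilon\le1/2$ and $r_2\ge4/\sqrt{t_0}$ for all $t$. Then $\|\ln M\|\le C$, and $\|H\|\le C$ by Cauchy's estimates. The coefficient of $\tau^n$ on the right of \eqref{E:tilt} is thus at most $Cr^n/n^2$, which gives
\begin{equation}\label{E:coefficient}
\int z^n\Phi(g)\,dz\le(n+C)m_n.
\end{equation}

Since $r\ge c$, we have $m_n^{1/n}\ge cn$. By \eqref{E:local} and Minkowski's inequality,
\[
z^ng(z)\le CE(|Z_t|+1)^n\le C(m_n^{1/n}+1)^n\le Cm_n .
\]
Hence $-\ln g\ge n\ln|z|-\ln m_n-C$. Under the density $z^ng/m_n$, Jensen's inequality applied to $z^{-2}$ shows that the mean of $\ln|z|$ is at least $\frac12\ln(m_n/m_{n-2})$. So \eqref{E:coefficient} gives $\frac n2\ln(m_n/m_{n-2})-\ln m_n\le n+C$, and therefore
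\[
\frac{\ln m_n}{n}-\frac{\ln m_{n-2}}{n-2}\le\frac2n+\frac C{n^2}.
\]
By Stirling's formula, the same difference with $n!$ in place of $m_n$ equals $2/n+O(n^{-2}\ln n)$. It follows that $\ln r_n\le\ln r_{n-2}+Cn^{-2}\ln n$.

This holds whenever $r_n$ is a running maximum, and the errors are summable. So $r_n\le Cr_2\le Cv_t$ for all even $n$, which bounds $E\cosh(cZ_t/v_t)$.
\end{proof}

Bounded entropy does not by itself bound the variance, since $g$ might consist of a few distant peaks. We exclude this by using \eqref{E:tilt} on the imaginary axis.

\begin{lemma}\label{L:variance}
$v_t\le C$ and $s=\infty$.
\end{lemma}
\begin{proof}
From $g\le C$ and $\int\Phi(g)=H(0)\le C$ we get $\int|\Phi(g)|\le C$. Let $\varphi(\xi)=M(i\xi)$. Put $\tau=i\xi$ in \eqref{E:tilt}, multiply by $\overline\varphi$ and take real parts. Since $|\varphi|\le1$ and $|\varphi|^2\ln|\varphi|$ is bounded, we obtain
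\begin{equation}\label{E:slow}
\big|\xi\,(|\varphi|^2)'(\xi)\big|\le C\qquad(|\xi|\le\sqrt{t_0}/2).
\end{equation}

Suppose $v_t\to\infty$ along a sequence. By Lemma~\ref{L:moments} we may assume that $Z_t/v_t$ converges in law, with all moments, to a variable $Z$ of variance $1$. If $\phi$ is the characteristic function of $Z$, then \eqref{E:slow} gives $|\xi(|\phi|^2)'(\xi)|\le C$ for all real $\xi$.

For $a>1$, the set $\{g>e^{-a}\}$ has probability at least $1-C/a$. By \eqref{E:local}, a $3$-separated subset of it has at most $Ce^a$ points, so it is covered by that many intervals of length $6$. After division by $v_t$ the lengths tend to $0$, so some finite set carries at least $1-C/a$ of the law of $Z$. Hence $Z$ is purely atomic, and $(|\phi|^2)'$ is almost periodic. As it tends to $0$ at infinity, it vanishes. Then $|\phi|=1$ and $Z$ is constant, a contradiction.

So $v_t\le C$. By Lemma~\ref{L:moments}, $L(t+c\sqrt t)$ is finite for every $t\in[t_0,s)$, which forces $s=\infty$.
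\end{proof}

We can now define $k=\ell-\ln\Gamma$ on the right half-plane. Translating $Y$ adds a linear function to $k$, and our aim is to show that $k''=0$. For a small absolute constant $\delta>0$, to be fixed in Lemma~\ref{L:exponential}, put
\[
\epsilon(T)=\sup\{|zk''(z)|:\Re z\ge T,\ |\Im z|\le\delta\Re z\}.
\]
The next proof derives a central limit theorem from the absence of zeros, in the manner of \cite{B}.

\begin{lemma}\label{L:normal}
The function $zk''(z)$ is bounded for $\Re z\ge2$, $|\Im z|\le\Re z/3$, and $\epsilon(T)\to0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Let $t\ge2$. We have $\Re\ell(z)\le\ell(\Re z)$ and $\ell''(x)\le C/x$ for real $x\ge1$. So the real part of $\ell(z)-\ell(t)-\ell'(t)(z-t)$ is at most $Ct$ for $|z-t|\le t/2$. The Borel--Carath\'eodory inequality and Cauchy's estimates give $|\ell''(z)|\le C/t$ and $|\ell'''(z)|\le C/t^2$ for $|z-t|\le t/3$. The same bounds hold for $\ln\Gamma$, which proves the first claim.

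They also show that $M(i\xi)=\exp(-v_t^2\xi^2/2+o(1))$ as $t\to\infty$, while \eqref{E:decay} gives $|M(i\xi)|\le C/(1+\xi^2)$. Along any sequence $t\to\infty$ with $v_t\to v$, the densities $g_t$ therefore converge uniformly to the centred normal density of variance $v^2$. The entropies converge too, since $g_t(z)\le Ce^{-c|z|}$ by \eqref{E:local} and the last two lemmas. But these entropies are $H(0)\to\frac12\ln(2\pi e)$, so $v=1$. Thus $tk''(t)=v_t^2-t\Psi'(t)\to0$. Vitali's theorem, applied to the functions $z\mapsto tzk''(tz)$ on $|z-1|<1/3$, gives the second claim.
\end{proof}

To sharpen this, we compare $q_t$ with the densities
\[
\gamma_{t,b}(y)=\exp\big(t(y-b)-e^{y-b}\big)/\Gamma(t).
\]
By \eqref{E:entropy}, the relative entropy is
\[
\int q_t\ln(q_t/\gamma_{t,b})=t\big(b-k'(t)-1+e^{k(t+1)-k(t)-b}\big).
\]
Minimizing over $b$ yields the identity on which the rest of the proof depends:
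\begin{equation}\label{E:key}
I(t):=t\big(k(t+1)-k(t)-k'(t)\big)=\min_b\int q_t\ln(q_t/\gamma_{t,b})\ \ge0.
\end{equation}
The left side is linear in $k''$. The right side is essentially quadratic, as we show next.

\begin{lemma}\label{L:quadratic}
If $T$ is large and $t\ge1.1T$, then $I(t)\le C\epsilon(T)^2+Ce^{-ct}$.
\end{lemma}
\begin{proof}
Translate $Y$ so that $k'(t)=0$. Put $\epsilon=\epsilon(T)$, $k_1=k-k(t)$, $w=q_t/\gamma_{t,0}$, $r=e^y$ and $a=(r-t)/\sqrt t$. Laplace inversion on the line $z=r+i\xi$ gives
\[
w-1=\frac{e^r}{2\pi}\int\Gamma(z)\big(e^{k_1(z)}-1\big)r^{-z}\,d\xi .
\]
Suppose $|r-t|\le t/20$. For $|\xi|\le\delta r$, Taylor's formula gives $|k_1(z)|\le\epsilon(a^2+\xi^2/t)$. For every $\xi$, both $|\Gamma(z)|$ and $|\Gamma(z)e^{k_1(z)}|$ are at most $\Gamma(r)e^{\epsilon a^2}\Omega(r,\xi)$ by \eqref{E:decay}. We use $|e^{k_1}-1|\le|k_1|\max(1,|e^{k_1}|)$ for $|\xi|\le\delta r$ and the triangle inequality for the other $\xi$. Since $e^rr^{-r}\Gamma(r)\le C/\sqrt r$, the result is
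\[
|w-1|\le Ce^{\epsilon a^2}\big(\epsilon(1+a^2)+e^{-ct}\big).
\]

By \eqref{E:key}, $I(t)\le\int(w\ln w-w+1)\gamma_{t,0}$, and $w\ln w-w+1\le(w-1)^2$. In the range $|r-t|\le t/20$, the density of $a$ under $\gamma_{t,0}$ is at most $Ce^{-a^2/4}$. So once $\epsilon\le1/16$, this range contributes at most $C\epsilon^2+Ce^{-ct}$.

Both $q_t$ and $\gamma_{t,0}$ have mean $\Psi(t)=\ln t+O(1/t)$, and both $\ell''$ and $\Psi'$ are at most $C/t$ on $[t/2,3t/2]$. By Chernoff's bound, both give mass at most $Ce^{-ct}$ to the remaining range. There we bound the integrand by $\gamma_{t,0}+q_t\ln^+w$. Since $q_t\le C\sqrt t$, we have $\ln^+w\le Ct^2+t|y|+e^y$. This has norm at most $Ct^2$ in $L^2(q_t)$, because $\int e^{2y}q_t=L(t+2)/L(t)\le Ct^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We also need to recover $k$ from $I$. Suppose $\phi$ is continuous and tends to $0$ along the ray $z+[0,\infty)$, and put $\phi^\sharp(z)=\int_0^1\phi(z+x)\,dx-\phi(z)$. If $\Sigma_n$ is a sum of $n$ independent uniform variables on $[0,1]$, then telescoping gives $\phi(z)=-\sum_{n\ge0}E\phi^\sharp(z+\Sigma_n)$. The expected number of the $\Sigma_n$ in a unit interval is bounded, so
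\begin{equation}\label{E:renewal}
|\phi(z)|\le C\sum_{j\ge0}\ \sup_{j\le x\le j+1}|\phi^\sharp(z+x)|.
\end{equation}
Note that $(k')^\sharp=I(z)/z$ and $(k'')^\sharp=(I(z)/z)'$.

\begin{lemma}\label{L:exponential}
If $\delta$ is small enough, then $\epsilon(T)\le Ce^{-cT}$ for large $T$.
\end{lemma}
\begin{proof}
Let $J=\sup_{t\ge T}I(t)$ and $x\ge1.1T$. By Lemma~\ref{L:normal}, $I(z)=z\int_0^1(1-u)k''(z+u)\,du$ is bounded by $C$ on the disc $|z-x|\le x/20$. It is bounded by $J$ on the real diameter. Choose $\delta$ so that in each half-disc the diameter has harmonic measure at least $3/4$ at all points within $2\delta x$ of $x$. At these points the two-constants theorem gives $|I|\le CJ^{3/4}$.

By Cauchy's estimate, $|(I(z)/z)'|\le CJ^{3/4}/x^2$ for $z=x+i\xi$ with $|\xi|\le\delta x$. Then \eqref{E:renewal} with $\phi=k''$ gives $\epsilon(1.1T)\le CJ^{3/4}$. Combining this with Lemma~\ref{L:quadratic}, we get
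\[
\epsilon(1.21T)\le C\epsilon(T)^{3/2}+Ce^{-cT}
\]
for large $T$. With these constants, choose $a>0$ so that $2Ce^{-0.29a}\le1$. Then choose $T_1$ so large that $\epsilon(T_1)\le e^{-a}$ and $2Ce^{-cT}\le e^{-1.21aT/T_1}$ for $T\ge T_1$. Induction gives $\epsilon(1.21^nT_1)\le\exp(-1.21^na)$, and the result follows because $\epsilon$ is decreasing.
\end{proof}

\begin{theorem}\label{T:rigid}
Suppose $\ln f$ has a survival function of the form \eqref{E:mixture}. If $\sigma_f$ exists and equals $\sigma_{-\ln}$ on some interval $[0,t_1]$ with $t_1>0$, then $f$ is a constant multiple of $-\ln x$.
\end{theorem}
\begin{proof}
By Lemma~\ref{L:exponential}, we can translate $Y$ so that $k'(t)\to0$ as $t\to\infty$. Then $k(t)$ has a limit $k_\infty$, and $k_*=k-k_\infty$ satisfies
\begin{equation}\label{E:rate}
k_*(t)=O(\Lambda^{-t})\qquad(t\to\infty)
\end{equation}
for some $\Lambda>1$.

We first extend this bound to a half-plane. For $x=\Re z\ge1/4$, formula \eqref{E:product} gives
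\[
\Re k(z)\le k(x)+\ln\big(\Gamma(x)/|\Gamma(z)|\big)\le C|z|.
\]
If $\Re z\ge1$, then $z$ is within $|z|^2-1/2$ of the real point $|z|^2$. The Borel--Carath\'eodory inequality on the disc of radius $|z|^2-1/4$ about that point gives $|k_*(z)|\le C_1|z|^4$. Hence $z^{-4}\Lambda^{z-1}k_*(z)$ has exponential type for $\Re z\ge1$ and is bounded by $C_1$ on the line $\Re z=1$. By \eqref{E:rate} it is also bounded on the real ray. The Phragm\'en--Lindel\"of principle, applied to the two quadrants and then to the half-plane, gives
\begin{equation}\label{E:halfplane}
|k_*(z)|\le C_1|z|^4\Lambda^{1-\Re z}\qquad(\Re z\ge1),
\end{equation}
where $C_1$ does not depend on $\Lambda$.

Next we improve $\Lambda$. For $r=e^y\ge1$, invert $e^{-k_\infty}L-\Gamma=\Gamma\cdot(e^{k_*}-1)$ on the line $\Re z=x=\Lambda r$. By \eqref{E:decay} and \eqref{E:halfplane},
\[
|e^{-k_\infty}S(y)-e^{-r}|\le Cx^{9/2}\Gamma(x)(\Lambda r)^{-x}\le Cr^4e^{-\Lambda r}.
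\]
So $u=e^{r-k_\infty}S-1$ satisfies $|u|\le C(1+r)^4e^{-(\Lambda-1)r}$ for all $r>0$. Now $q_t/\gamma_{t,0}=e^{-k_*(t)}(1+u)$, and the relative entropy is at most the variance of this ratio under $\gamma_{t,0}$. Therefore \eqref{E:key} gives
\[
I(t)\le C\int_0^\infty u^2\,\frac{r^{t-1}e^{-r}}{\Gamma(t)}\,dr\le Ct^8(2\Lambda-1)^{-t}\qquad(t\ge1).
\]
By \eqref{E:renewal} with $\phi=k'$ and one integration, \eqref{E:rate} holds with $\Lambda$ replaced by any number between $1$ and $2\Lambda-1$.

Repeating the argument, we obtain \eqref{E:rate} for every $\Lambda>1$. Letting $\Lambda\to\infty$ in \eqref{E:halfplane} gives $k_*=0$. So $S(y)=e^{k_\infty}\exp(-e^y)$, and $k_\infty=0$ because $S(-\infty)=1$. This is the survival function belonging to $-\ln x$, and undoing the translation multiplies $f$ by a constant.
\end{proof}

\section{Applications to Tangible Random Variables}\label{S:tangible}

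Let $X$ be a random vector in $\R^m$ with density $p$, and assume that for some $\varepsilon\in(0,1]$,
\begin{equation}\label{E:conditions}
E|X|^\varepsilon<\infty\qquad\text{and}\qquad\int p^{1+\varepsilon}<\infty .
\end{equation}
These conditions hold for all the densities simulated in \cite{R2}, including the stable ones. The next proposition is a routine consequence of the classical limit law for nearest neighbour distances, and we include the details.

\begin{proposition}\label{P:limit}
Let $f$ be the decreasing quantile function of a variable $R$ with $\Pr(R>r)=E\exp(-r^mp(X))$. Then $f$ is moderate and $\rho_n(X)=\psi_n(f)$ for all $n$.
\end{proposition}
\begin{proof}
Let $V$ be the volume of the unit ball, and let $R_{k,i}$ be $(kV)^{1/m}$ times the nearest neighbour distance of $X_i$ in the sample $X_1,\dots,X_k$. Condition on $X_1=x_1$ and $X_2=x_2$, where these are distinct Lebesgue points of $p$. The probability that $R_{k,1}>r_1$ and $R_{k,2}>r_2$ then tends to $\exp(-r_1^mp(x_1)-r_2^mp(x_2))$. So this pair converges in law to two independent copies of $R$. By exchangeability and Chebyshev's inequality, the empirical law of the $R_{k,i}$ converges in probability to the law of $R$.

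For the tails, put $a=r(kV)^{-1/m}$ and let $\bar p(x)$ be the average of $p$ over the ball of radius $a$ about $x$. The inequalities of H\"older and Young give
\[
\Pr(R_{k,1}\le r)\le E\min(1,r^m\bar p(X))\le r^{m\varepsilon}\int\bar p^{\,\varepsilon}p\le r^{m\varepsilon}\int p^{1+\varepsilon}.
\]
If $a\ge2\sqrt r$, then $R_{k,1}>r$ forces $|X_1|>\sqrt r$ or $|X_2|>\sqrt r$. Otherwise, partition the ball of radius $\sqrt r$ about $0$ into at most $Ckr^{-m/2}$ sets of diameter at most $a$. Each of them contains $X_1$ and no other sample point with probability at most $1/k$. In both cases, $\Pr(R_{k,1}>r)\le C(r^{-\varepsilon/2}+r^{-m/2})$.

So small positive and negative moments of $R_{k,1}$ are bounded uniformly in $k$. By Fatou's lemma $f$ is moderate, and Lemma~\ref{L:limit} applies.
\end{proof}

For $0<\alpha\le1$, a positive variable $W$ is \textit{one-sided stable of index $\alpha$} if $Ee^{-\lambda W}=\exp(-c\lambda^\alpha)$ for some $c>0$ and all $\lambda\ge0$. Such variables exist for each of these $\alpha$ \cite[XIII.6]{F}. They are constant when $\alpha=1$. When $\alpha<1$ they have a smooth positive density on $(0,\infty)$, and $EW^t$ is finite exactly for $t<\alpha$.

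\begin{theorem}\label{T:tangible}
Suppose $X$ satisfies \eqref{E:conditions}. Then $X$ is tangible with slide dimension $d$ if and only if $0<d\le m$ and $p(X)$ is one-sided stable of index $d/m$.
\end{theorem}
\begin{proof}
Take $f$ from Proposition~\ref{P:limit}. Tangibility with dimension $d$ means that $\psi_n(f^d)=\psi_n(-\ln x)$ for all $n$. Since both functions are moderate, this says that their slide functions agree near $0$. The survival function of $\ln f^d$ has the form \eqref{E:mixture}, with $W=p(X)$ and $\alpha=d/m$. By Theorem~\ref{T:rigid}, tangibility is therefore equivalent to
\[
E\exp(-We^{y/\alpha})=\exp(-ce^y)
\]
for some $c>0$, that is, to $Ee^{-\lambda W}=\exp(-c\lambda^\alpha)$. A Laplace transform is log-convex, so this identity forces $\alpha\le1$.
\end{proof}

The easy direction with $d=m$ contains Conjecture 2 of \cite{R2} on the uniform distribution. The theorem also shows that tangibility is rare among familiar densities, although it occurs in every dimension up to $m$.

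\begin{corollary}\label{C:dimensions}
\begin{enumerate}
\item A square integrable density with $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$ is tangible if and only if it is uniform on a set. In particular, normal and exponential variables are intangible.
\item Every $d\in(0,m]$ is the slide dimension of a smooth positive density on $(0,1)^m$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Here $Ep(X)<\infty$, so $p(X)$ is one-sided stable only if it is constant.

(2) For $d=m$ take the uniform density. For $d<m$, let $W$ be one-sided stable of index $d/m$, scaled so that $E(1/W)=1$. Let $Q$ be the quantile function of the probability measure $w^{-1}\Pr(W\in dw)$, and put $p(x_1,\dots,x_m)=Q(x_1)$. Then $p$ is a density and $p(X)$ has the law of $W$. Also $\int p^{1+\varepsilon}=EW^\varepsilon$ is finite for $\varepsilon<d/m$, so Theorem~\ref{T:tangible} applies.
\end{proof}

Taking $m=1$ and $d=\ln2/\ln3$, we obtain a smooth density on an interval whose slide numbers are exactly those proposed in \cite{R2} for the Cantor set. The example from the introduction is more explicit.

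\begin{example}
Let $X=F_3(Z^2)$. The chi-squared densities with one and three degrees of freedom have ratio $1/v$ at the point $v$, so $p(X)=1/Z^2$. Since $Ee^{-\lambda/Z^2}=e^{-\sqrt{2\lambda}}$, the variable $X$ is tangible with slide dimension $1/2$. In particular $\rho_1(X)=2$ and $\rho_2(X)=-2\pi^2/3$.
\end{example}

\section{Conclusions and Future Work}

The slide numbers determine the distribution of nearest neighbour distances, up to scale, for finite samples and for tangible densities satisfying \eqref{E:conditions}. They do not determine it for point processes in general. Even where they do, Corollary~\ref{C:dimensions} shows that a fractional slide dimension need not reflect any fractal geometry, since it can be produced entirely by the unevenness of a smooth density.

Two natural cases remain open. The laws in Theorem~\ref{T:family} have atoms, so they are not limit laws of the kind found in Proposition~\ref{P:limit}. We do not know whether the slide numbers of every density satisfying \eqref{E:conditions} determine the law of $p(X)$ up to scale. The normal density is of particular interest because of the tests proposed in \cite{R2}. We also do not know whether Theorem~\ref{T:rigid} holds without the mixture hypothesis, which enters the proof only through \eqref{E:decay} and \eqref{E:local}.

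\begin{thebibliography}{9}

\bibitem{BHM} J. Bailey, M. E. Houle and X. Ma, \emph{Local intrinsic dimensionality, entropy and statistical divergences}, Entropy \textbf{24} (2022), 1220.

\bibitem{B} W. Bryc, \emph{A remark on the connection between the large deviation principle and the central limit theorem}, Statist. Probab. Lett. \textbf{18} (1993), 253--256.

\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{H} P. Hougaard, \emph{Survival models for heterogeneous populations derived from stable distributions}, Biometrika \textbf{73} (1986), 387--396.

\bibitem{PY} M. D. Penrose and J. E. Yukich, \emph{Limit theory for point processes in manifolds}, Ann. Appl. Probab. \textbf{23} (2013), 2161--2211.

\bibitem{R1} W. J. Ralph, \emph{The slide dimension of point processes}, arXiv:1404.4339 (2014).

\bibitem{R2} W. J. Ralph, \emph{Slide statistics and financial returns}, arXiv:1503.05629 (2015).

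\bibitem{RCVW} M. Rao, Y. Chen, B. C. Vemuri and F. Wang, \emph{Cumulative residual entropy: a new measure of information}, IEEE Trans. Inform. Theory \textbf{50} (2004), 1220--1228.

\end{thebibliography}

\end{document}
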